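\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}

\def\pP{{\mathbb P}}
\def\eE{{\mathbb E}}
\def\rR{{\mathbb R}}
\def\zZ{{\mathbb Z}}
\def\iI{{\mathbb I}}
\def\im{{\mathrm i}}
\def\TV{{\mathrm{TV}}}
\def\dist{{\mathrm{dist}}}

\title{On Learning the Distribution of a Random Spatial Field\\
on a Closed Path Without Any Location Fix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Existing guarantees for learning the distribution of a spatial field with a
location-unaware mobile sensor assume that every trial begins and ends at
known points. The sensor thus receives two location fixes per trial. We
remove all of them. A sensor circulates on a closed path and samples at the
points of a renewal process with known rate $n$ and an unknown law of steps of
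size $\mathcal O(1/n)$. The field is bounded and Lipschitz, has bounded
marginal densities, and is independent of the motion. It stays fixed during a
trial, which lasts about one lap, and is drawn afresh in each of $N$ trials.
For large $n$ and all $N\le\exp(n^{1/15})$, we prove that the minimax uniform
error in learning the distribution function at all locations, up to one
rotation of the path, has exact order
\[
N^{-1/2}+\left(\frac{\log^2 n}{n}\right)^{1/3}.
\]
Up to constants, the sensor therefore matches a location-aware one for the
first $n^{2/3}/\log^{4/3}n$ trials, and stretched-exponentially many further
trials add nothing in the worst case. The optimal estimator finds a landmark
in the unknown distribution and tracks it. The same error is attained when $n$
is known only within a factor $3/2$, provided the first harmonic of the mean
field is bounded away from zero. If the starting point is given and no
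rotation is allowed, the minimax error has order $N^{-1/2}+n^{-1/4}$.
\end{abstract}

\section{Introduction}
A sound meter or a gas probe carried by a vehicle can map an environment
cheaply (see \cite{UV}), and the cost falls further if the device has no GPS
receiver. Pai and Kumar \cite{PK} asked whether such a location-unaware sensor
can learn the distribution of a random field $X(s)$ at each point $s$ of a
path $[0,1]$. Their bound was improved by Pai \cite{Pai}. For a Lipschitz
field sampled on an unknown renewal process of rate $n$, she obtained the
cumulative distribution function (CDF) at any fixed location from $N$ trials,
with error $\mathcal O(n^{-1/2}+N^{-1/2})$.

The sensor in these works does receive location information. Every trial
starts at $s=0$ and is stopped when the sensor passes $s=1$, and the estimator
interpolates between these two fixes. A person or a beacon has to supply them.
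A logger left on a vehicle that goes round a loop has no such help. It does
not know when a lap ends, and its location error accumulates until it is as
large as the loop. The experiment in \cite{Pai} was in fact run on a closed
path. This suggests the question studied here: how well can the distribution
be learned on a closed path if the sensor is \emph{never} told where it is?

Without a fix the path has no origin, so the error is measured up to one
rotation, common to all locations and all field levels. We assume that the
field is bounded and Lipschitz with bounded marginal densities. It is fixed
within a trial, independent across trials, and independent of the motion. A
trial is now a period of time that covers, on average, between one and one and
a half laps. For large $n$ we prove the following.
\begin{enumerate}
\item If $n$ is known, an explicit estimator learns the CDF, uniformly in
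location and level, with expected error
$\mathcal O\big(N^{-1/2}+(\log^2n/n)^{1/3}\big)$ for every $N$
(Theorem~\ref{thm:upper}). It does not use the law of the steps.
\item For $N\le\exp(n^{1/15})$ no estimator has a smaller worst-case order of
error (Theorem~\ref{thm:lower}). Both the exponent $1/3$ and the power of the
logarithm are sharp.
\item If the starting point is known and no rotation is allowed, the minimax
error has order $N^{-1/2}+n^{-1/4}$ for every $N$
(Theorem~\ref{thm:absolute}). The shape of the map can thus be learned more
accurately than its position.
\item The bound in item 1 also holds when $n$ is unknown, apart from the above
condition on the length of a trial, if the first harmonic of the mean field is
bounded away from zero (Theorem~\ref{thm:blind}).
\end{enumerate}
Item 1 does not assume that the field has any recognizable feature. Its proof
rests on a dichotomy that holds at each spatial scale. Either the distribution
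is curved enough for the sensor to lock on to it, or it is so nearly linear
that location errors of that size average to a rotation.

\textit{Prior art}: The renewal model of location-unaware mobile sampling is
due to Kumar \cite{Kumar}, who treated bandlimited fields. Salgia and Kumar
extended it to correlated steps and to evolving fields \cite{SK1,SK2}. Like
\cite{PK,Pai}, which are closest to the present work, these papers use the two
ends of the path. We do not improve their bounds in their model. We determine
what is possible when the ends are not available.

Recovering a fixed coloring of a cycle or a torus from the colors seen by a
random walk is a form of scenery reconstruction \cite{ML,FTY,Gross}. Levin and
Peres \cite{LP} allow a distribution at each site of $\zZ$. Those results
concern recovery from an infinite record. Minimax rates up to rotation are
known in multi-reference alignment \cite{BNR,DFZ}, where a fixed signal is
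observed in Gaussian noise under independent shifts. Hartmann et al.\
\cite{Hartmann} correct the drift of microscope frames without markers. Their
drift is parametric, and their image must satisfy a nondegeneracy condition.
Here the drift is a random walk and the only noise is the randomness of the
field.

Several ideas in the proofs are borrowed. The tracker is a version of the
delay-locked loop \cite{SM}, and its scale is selected by sequential tests in
the spirit of Lepski \cite{Lepski}. The lower bound is driven by cycle slips,
a familiar failure of such loops \cite{Viterbi}. We isolate the slips with the
Bernoulli part decomposition \cite{McDonald}. The use of Poisson summation to
show that Gaussian noise hides a lattice is standard (see \cite{MR}).
Lemma~\ref{lem:forget} gives a version of it for a long observed random walk.

\section{Spatial Field Properties}
The path is the circle ${\cal P}=\rR/\zZ$, and functions on it are viewed as
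$1$-periodic functions on $\rR$. Fix $b,\alpha>0$ and $B\ge1/b$. Let $\cal X$
be the class of laws of random fields $X$ on $\cal P$ such that
\[
|X(s)|\le b,\qquad |X(s)-X(s')|\le\alpha|s-s'|,
\]
and $X(s)$ has a density bounded by $B$ for every $s$. A bound on the density
is also needed in \cite{PK,Pai}. The object to be learned is
\[
F(s,x)=\pP(X(s)\le x).
\]
If the indicators $\iI(X(s)\le x)$ and $\iI(X(s')\le x')$ differ, then
$|X(s)-x|\le\alpha|s-s'|+|x-x'|$. Hence
\begin{equation}\label{eq:lip}
\eE\,\big|\iI(X(s)\le x)-\iI(X(s')\le x')\big|
\le 2B\big(\alpha|s-s'|+|x-x'|\big).
\end{equation}
In particular, $F$ is Lipschitz in both arguments.

\section{Location-Unaware Mobile Sensing Model on a Closed Path}
The sensor starts at an unknown point $S_0$ and takes sample $k$ at
$S_k=S_0+\theta_1+\dots+\theta_k$. As in \cite{Kumar,Pai}, the steps are
independent with a common unknown law, and
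\[
0<\theta_k\le\frac{\lambda}{n},\qquad \eE[\theta_k]=\frac1n,
\]
for a fixed $\lambda>1$. The sensor is never reset.

Trials are delimited by the clock. Trial $i$ consists of the samples with
$(i-1)m<k\le im$, where the integer $m$ is known and
\[
\nu:=m/n\in[1,3/2].
\]
The fields $X_1,\dots,X_N$ are independent, have a common law in $\cal X$, and
are independent of the steps. The data are the readings
\[
Y_k=X_i(S_k),\qquad (i-1)m<k\le im,\quad 1\le i\le N.
\]
Thus the field is fixed during a trial, as in \cite{Kumar}, whereas
\cite{Pai} lets it vary. The loss of an estimate $\hat F$ is the pseudometric
\[
d(\hat F,F)=\inf_{t\in\rR}\ \sup_{s\in{\cal P},\,x\in\rR}
\big|\hat F(s,x)-F(s+t,x)\big|.
\]
Estimators may depend on $b,\alpha,B,\lambda$ and, except in
Section~\ref{sec:blind}, on $n$. The letters $c,C$ denote positive constants
that may change from line to line. They never depend on $n$, $m$ or $N$. We
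write $\TV$ for total variation distance, and
\[
\ell=\log m,\qquad
\varepsilon=(\ell^2/m)^{1/3}\asymp(\log^2n/n)^{1/3}.
\]

The drift $D_k=S_k-S_0-k/n$ is a centered random walk. By Doob's inequality,
\begin{equation}\label{eq:doob}
\eE\Big[\max_{k\le Km}D_k^2\Big]\le CK/m\qquad\text{for all }K\ge1.
\end{equation}
Let $m$ be large and $N\le\varepsilon^{-2}$. Hoeffding's inequality and a
union bound over at most $m^4$ pairs show that, with probability at least
$1-1/m$,
\begin{equation}\label{eq:modulus}
|D_k-D_{k'}|\le\frac{3\lambda}{m}\sqrt{|k-k'|\,\ell}
\qquad\text{for all }0\le k,k'\le Nm.
\end{equation}

\section{Distribution Learning of Spatial Field}\label{sec:upper}
Let $\omega\in[1,3/2]$ be a working value of $\nu$. We take $\omega=\nu$ until
Section~\ref{sec:blind}. The \emph{nominal location} of sample $k$ is
$k\omega/m$ modulo $1$. For $u\in\cal P$, let $k(i,u)$ be the sample of trial
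$i$ whose nominal location is closest to $u$. That location is within $1/m$ of
$u$. Ties, here and below, are broken by a fixed rule. Put
$L_k=S_k-k\omega/m$ and $U_i=L_{(i-1)m}$. The observable indicators
\[
J_i(u,x):=\iI(Y_{k(i,u)}\le x)
\]
then have the form
\begin{equation}\label{eq:J}
J_i(u,x)=\iI\big(X_i(u+U_i+e_i(u))\le x\big),\qquad
|e_i(u)|\le\frac1m+\max_{(i-1)m<k\le im}|L_k-U_i|,
\end{equation}
where $e_i$ depends only on the sampling locations and on $\omega$. The first
lemma, proved in Appendix~\ref{app:avg}, controls averages of such indicators.

\begin{lemma}\label{lem:avg}
Let $w_1,\dots,w_K$ be deterministic numbers, and let $e_1,\dots,e_K$ be
deterministic functions bounded in absolute value by $\eta$. Then
\[
\eE\sup_{u,x}\bigg|\frac1K\sum_{i=1}^K
\Big[\iI\big(X_i(u+w_i+e_i(u))\le x\big)-F(u+w_i,x)\Big]\bigg|
\le C\big(K^{-1/2}+\eta\big).
\]
\end{lemma}

The simplest estimator is \emph{dead reckoning},
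$\bar F_K=K^{-1}\sum_{i\le K}J_i$, which trusts the nominal locations. Given
the sampling locations, Lemma~\ref{lem:avg} with $w_i=S_0$ yields
\begin{equation}\label{eq:dead}
\eE\sup_{u,x}|\bar F_K(u,x)-F(u+S_0,x)|
\le C\Big(K^{-1/2}+\frac1m+\max_{k\le Km}|L_k-L_0|\Big).
\end{equation}
For $\omega=\nu$ we have $L_k-L_0=D_k$. By \eqref{eq:doob}, the resulting
bound is $C(K^{-1/2}+\sqrt{K/m})$, which is at best of order $n^{-1/4}$. To do
better, we estimate the offsets $U_i$ from the readings.

Let $2\le N\le\varepsilon^{-2}$, let $\phi$ be the standard normal density,
and let ${\cal G}=\varepsilon\zZ\cap[-b,b]$. For a scale $h>0$, define a block
size and a threshold by
\[
K_h=\big\lceil\kappa^2h^2m/\ell\big\rceil,\qquad
T_h=A\,\varepsilon^{3/2}h^{-1/2}.
\]
The constants $\kappa$ and $A$ are chosen in Appendix~\ref{app:lock}. At scale
$h$, the trials are divided into consecutive blocks of $2K_h$ trials, and an
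incomplete last block is ignored. For block $r$ and $p=1,2$, let
\[
G^{(p)}_{h,r}(u,x)=\frac1{K_h}\sum_{i\text{ odd, in block }r}\
\int_\rR J_i(u-hy,x)\,\phi^{(p)}(y)\,dy,
\]
where $\phi^{(p)}$ is the $p$th derivative. These statistics measure the slope
and the curvature of $F$ at scale $h$. The estimator has three steps.
\begin{enumerate}
\item \emph{Find a landmark.} Examine
$h=\varepsilon,2\varepsilon,4\varepsilon,\dots$ in turn. If $2K_h>N$, stop
without a landmark. Otherwise, if
$\max_{u\in{\cal P},x\in\cal G}|G^{(2)}_{h,1}(u,x)|\ge T_h$, stop and take a
maximizer $(u_0,x_0)$ as the landmark. Let $h_*$ be the scale at which the
search stops.
\item \emph{Track it.} If there is a landmark, put $v_1=u_0$. For each later
block $r$ at scale $h_*$, let $v_r$ minimize
\[
\big|G^{(1)}_{h_*,r}(v,x_0)-G^{(1)}_{h_*,1}(u_0,x_0)\big|
\quad\text{over}\quad |v-v_{r-1}|\le h_*/60.
\]
Let $I$ be the set of even trials in these blocks, and put $v(i)=v_r$ for $i$
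in block $r$. If there is no landmark, let $I$ be the set of all even trials
and put $v(i)=0$.
\item \emph{Align and average.} Output
\begin{equation}\label{eq:est}
\hat F(u,x)=\frac1{|I|}\sum_{i\in I}J_i(u+v(i),x).
\end{equation}
\end{enumerate}
The first two steps use only the odd trials, and $|I|\ge N/4$ in both cases.
The analysis needs only a modulus of continuity for the drift.

\begin{prop}\label{prop:track}
For each $C_0\ge1$ there are constants $\kappa,A,C,m_0$, depending only on
$C_0,b,\alpha,B$, with the following property. Let $m\ge m_0$ and
$2\le N\le\varepsilon^{-2}$. Suppose that the sampling locations and $\omega$
are deterministic and that
\begin{equation}\label{eq:H}
|e_i(u)|\le C_0\sqrt{\ell/m},\qquad
|U_i-U_{i'}|\le C_0\sqrt{|i-i'|\,\ell/m}
\end{equation}
for all $u$ and all $i,i'\le N$. Then the estimator \eqref{eq:est} satisfies
$\eE\,d(\hat F,F)\le C(N^{-1/2}+\varepsilon)$.
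\end{prop}

\begin{proof}
Let $\phi_h$ be the centered normal density with variance $h^2$. Put
$F_h(\cdot,x)=F(\cdot,x)*\phi_h$ and
\[
Q(h)=h^2\max_{s\in{\cal P},\,x\in\cal G}|\partial_s^2F_h(s,x)|.
\]
The following lemma is proved in Appendix~\ref{app:lock}.

\begin{lemma}\label{lem:lock}
The constants $\kappa,A,m_0$ can be chosen so that the following hold on an
event that depends only on the odd trials and has probability at least
$1-1/m$.
\begin{enumerate}
\item[(a)] $Q(h)\le2T_h$ for every $h=2^q\varepsilon$ with $q\ge-1$ an integer
and $h<h_*$.
\item[(b)] The numbers $w_i=v(i)+U_i$, $i\in I$, lie in an interval of length
$h_*/30$.
\end{enumerate}
\end{lemma}

Since the loss is at most $1$, the complement of this event contributes at
most $1/m$. Condition on odd trials for which the event holds. Then $I$ and
the $w_i$ are fixed, and the fields in $I$ are still independent with their
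original law. By \eqref{eq:J} and Lemma~\ref{lem:avg},
\begin{equation}\label{eq:var}
\eE\sup_{u,x}\Big|\hat F(u,x)-\frac1{|I|}\sum_{i\in I}F(u+w_i,x)\Big|
\le C\big(N^{-1/2}+\sqrt{\ell/m}\big)\le C(N^{-1/2}+\varepsilon).
\end{equation}

It remains to show that this average of translates of $F$ is close to a single
translate, although $h_*$ may be much larger than $\varepsilon$. Fix
$x\in\cal G$, and write $f=F(\cdot,x)$ and $f_h=F_h(\cdot,x)$. Since
$f_{2h}=f_h*\phi_{\sqrt3h}$, Taylor's theorem gives
$\|f_{2h}-f_h\|_\infty\le\frac32Q(h)$. Also
$\|f-f_{\varepsilon/2}\|_\infty\le C\varepsilon$ by \eqref{eq:lip}. The
thresholds decrease geometrically, so (a) gives
\[
\|f-f_{h_*}\|_\infty\le C\varepsilon+3\sum_{q\ge-1}T_{2^q\varepsilon}
\le C\varepsilon.
\]
Convolution with a probability density does not increase the supremum norm,
so $Q(h_*)\le4Q(h_*/2)\le C\varepsilon$.

Let $\bar w$ be the mean of the $w_i$, and expand $f_{h_*}$ about $u+\bar w$.
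The linear terms cancel. By (b),
\[
\Big|\frac1{|I|}\sum_{i\in I}f(u+w_i)-f(u+\bar w)\Big|
\le2\|f-f_{h_*}\|_\infty+Q(h_*)\le C\varepsilon.
\]
The rotation $\bar w$ does not depend on $u$ or $x$. The bound extends to all
$|x|\le b$ by \eqref{eq:lip}, and it is trivial for $|x|>b$. Together with
\eqref{eq:var}, this proves the proposition.
\end{proof}

\begin{theorem}\label{thm:upper}
There are constants $C,n_0$, depending only on $b,\alpha,B,\lambda$, such that
for $n\ge n_0$ and every $N\ge1$ there is an estimator with
\[
\eE\,d(\hat F,F)\le
C\bigg(\frac1{\sqrt N}+\Big(\frac{\log^2n}{n}\Big)^{1/3}\bigg)
\]
for every field law in $\cal X$, every admissible step law, and every $S_0$.
\end{theorem}

\begin{proof}
The case $N=1$ is trivial. Otherwise apply \eqref{eq:est} to the first
$\min(N,\lfloor\varepsilon^{-2}\rfloor)$ trials, with $\omega=\nu$. Then
$L_k=S_0+D_k$, and \eqref{eq:modulus} implies \eqref{eq:H} with
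$C_0=3\lambda+1$. The fields are independent of the sampling locations, so we
may condition on the locations and apply Proposition~\ref{prop:track}. Failure
of \eqref{eq:modulus} adds at most $1/m$.
\end{proof}

For $N\le n^{2/3}/\log^{4/3}n$, the bound is $\mathcal O(N^{-1/2})$. This
order cannot be improved even if the fields $X_1,\dots,X_N$ are observed
everywhere, as the proof of the next theorem shows. For larger $N$ the
estimator discards data. We show next that, over a very long range of $N$,
this costs only a constant factor.

\section{Limits of Distribution Learning}\label{sec:lower}
Throughout this section, $n\theta_k$ has a fixed density on $(0,\lambda]$ that
is unimodal and symmetric about $1$. Such a density exists for every
$\lambda>1$. For $\lambda\ge2$, the triangular law simulated in \cite{Pai} is
an example. We set $S_0=0$, and the estimator may know both $S_0$ and the
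density. Constants may depend on the density.

After dividing the field by $b$, we may assume $b=1$ and $B\ge1$. Put
$a=\min(\alpha,1)/8$. Let $z\in\rR$, and let $\delta=1/j$ for an integer
$j\ge4$. Draw the field as one of three types:
\[
\begin{array}{llll}
\text{type}&\text{probability}&X(s)&Z\text{ uniform on}\\[3pt]
\text{blank}&1/2&Z&[-1,1]\\
\text{slow}&1/2-\delta&Z+a\cos2\pi(s+z+\Phi)&[-7/8,-1/8]\\
\text{fast}&\delta&1/2+\delta(Z+a\cos2\pi js)&[-1,1]
\end{array}
\]
Here $\Phi$ is an independent centered normal variable with variance $2$. We
also allow $\delta=0$, in which case there is no fast type.

Every realization is $\alpha$-Lipschitz. Slow fields take values in $[-1,0]$
and fast fields in $(0,1)$. The density of $X(s)$ is therefore at most
$\frac14+\frac23$ on $[-1,0]$ and at most $\frac14+\frac12$ on $(0,1]$, so the
law is in $\cal X$. Its CDF $F^z$ satisfies
\begin{equation}\label{eq:Fz}
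\begin{split}
F^z(s,-\tfrac12)&=c'-\tfrac43(\tfrac12-\delta)\,a\,e^{-4\pi^2}\cos2\pi(s+z),\\
F^z(s,\tfrac12)&=c''-\tfrac12a\delta\cos2\pi js,
\end{split}
\end{equation}
where $c'$ and $c''$ do not depend on $s$ or $z$. Note that
$\sup_s|\cos2\pi(s+t)-\cos2\pi s|\ge4\,\dist(t,\zZ)$. When $F^z$ is compared
with the rotation of $F^{z'}$ by $t$, the two levels in \eqref{eq:Fz} thus
give errors of at least $c\,\dist(t+z'-z,\zZ)$ and $2a\,\dist(t,\delta\zZ)$.
Since $\zZ\subset\delta\zZ$, it follows for $\delta>0$ that
\begin{equation}\label{eq:sep}
d(F^z,F^{z'})\ge c_0\,\dist(z-z',\delta\zZ),
\end{equation}
where $c_0>0$ depends only on $a$. An accurate estimator must therefore learn
$z$ modulo $\delta$.

The following intuition explains the rate. A run of $\tau$ trials contains no
fast field with probability about $e^{-\delta\tau}$. During such a run the
sensor drifts by $\delta/2$ with probability about $e^{-C\delta^2n/\tau}$, and
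it then loses count of the periods of the fast pattern. For the best $\tau$,
such a slip has probability $\exp(-C\sqrt{\delta^3n})$. This is a small
negative power of $n$ when $\delta$ is a small multiple of $\varepsilon$. The
proof shows that slips of this frequency erase $z$ modulo $\delta$.

We first give the estimator some side information. Divide the trials into
\emph{slots} of $\tau$ trials, adding trials to complete the last slot. Let
\[
\Sigma_l=D_{l\tau m}-D_{(l-1)\tau m},\qquad V_l=\Sigma_1+\dots+\Sigma_{l-1}.
\]
For trial $i$ in slot $l$, put $\rho_i=D_{(i-1)m}-V_l$. Write
$\Phi_i=\Phi_i'+\Phi_i''$ as a sum of independent standard normal variables.
Let $O_l$ list the following for slot $l$: all types and all $Z_i$, the steps
taken in non-blank trials, the $\rho_i$ of fast trials, and $\rho_i+\Phi_i'$
for every trial. The pairs $(O_l,\Sigma_l)$ are independent and identically
distributed. Their law does not involve $z$, and they are independent of the
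$\Phi_i''$.

Each location in a non-blank trial is $V_l+\rho_i$ plus a quantity known from
$O_l$. The readings are therefore a function, not depending on $z$, of
\begin{equation}\label{eq:reduce}
(O_l)_l,\qquad (V_l\bmod\delta)_l,\qquad
(z+V_l+\Phi_i'')_{l,\ i\text{ in slot }l}.
\end{equation}
The middle list is omitted if $\delta=0$. The next lemma, proved in
Appendix~\ref{app:overlap}, shows that $O_l$ leaves $\Sigma_l$ uncertain.

\begin{lemma}\label{lem:overlap}
Let $\Pi_y$ be the law of $(O_1,\Sigma_1+y)$. For every $\tau\ge1$ and $y>0$,
\[
1-\TV(\Pi_0,\Pi_y)\ge(1-\delta)^\tau(1-e^{-\tau/8})
\inf_{k\ge m\tau/4}\pP(|D_k|\ge y/2)-\frac{C\tau}{\sqrt m}.
\]
\end{lemma}

\begin{theorem}\label{thm:lower}
For the step laws of this section there are $c>0$ and $n_0$ such that, for
$n\ge n_0$ and $1\le N\le\exp(n^{1/15})$, every estimator satisfies
\[
\sup_{\cal X}\eE\,d(\hat F,F)\ge
c\bigg(\frac1{\sqrt N}+\Big(\frac{\log^2n}{n}\Big)^{1/3}\bigg).
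\]
\end{theorem}

\begin{proof}
It suffices to prove the bound for each of the two terms.

\emph{The term $N^{-1/2}$.} Take $z=\delta=0$. In the blank type, replace the
density of $Z$ by $(1\pm t\,\mathrm{sign}\,x)/2$, where $t=1/(4\sqrt N)$. Both
laws are in $\cal X$, since $\frac5{16}+\frac23<1$. Under each of them
$F(s,0)$ is constant in $s$, and the two constants differ by $t/2$. The
Kullback--Leibler divergence between the two laws of $(X_1,\dots,X_N)$ is at
most $2Nt^2=1/8$. By Pinsker's inequality their total variation distance is at
most $1/4$. Hence, under one of them, the loss is at least $t/4$ with
probability at least $3/8$.

For the second term, let $\eta\in(0,1)$ be a small constant, and put
\[
j=\lceil1/(\eta\varepsilon)\rceil,\qquad\delta=1/j,\qquad
\tau=\lceil\sqrt{\delta m}\rceil.
\]
For large $m$ we have $\delta\tau\le2\eta^{3/2}\ell$.

\emph{Slips are frequent.} Let $k\ge m\tau/4$ and $g=\lceil\delta\tau\rceil$.
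Split the $k$ centered steps of $D_k$ into $g$ groups, each with at least
$m\tau/(8g)$ steps. Each group sum has variance at least $c\tau/(gm)$, and
\[
\frac{(\delta/g)^2}{\tau/(gm)}=\frac{\delta^2m}{g\tau}
\le\frac{\delta m}{\tau^2}\le1.
\]
By the central limit theorem, for large $m$ each group sum exceeds
$\delta/(2g)$ with probability at least $c_1>0$, where $c_1$ does not depend
on $\eta$. So $\pP(|D_k|\ge\delta/2)\ge c_1^g$, and Lemma~\ref{lem:overlap}
gives
\[
q:=1-\TV(\Pi_0,\Pi_\delta)\ge c\exp(-C\eta^{3/2}\ell)-C\sqrt\delta.
\]
Fix $\eta$ so that $C\eta^{3/2}\le1/200$. Then $q\ge m^{-1/100}$ for large
$m$.

\emph{Slips are fair coins.} The measure $\Pi_0\wedge\Pi_{-\delta}$ has mass
$q$. Both this measure and its translate by $\delta$ in the last coordinate
are dominated by $\Pi_0$, and hence so is their average. We may therefore
realize the pairs $(O_l,\Sigma_l)$, independently over $l$, in the form
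\[
\Sigma_l=\Sigma_l'+\delta\,\iota_l\beta_l.
\]
Here $\iota_l\in\{0,1\}$ equals $1$ with probability $q$, and $\beta_l$ is
uniform on $\{0,1\}$ and independent of $(O_l,\Sigma_l',\iota_l)$. Call slot
$l$ \emph{active} if $\iota_l=1$.

Reveal ${\cal C}=(O_l,\Sigma_l',\iota_l)_l$ to the estimator. This determines
the first two lists in \eqref{eq:reduce}. The third list becomes equivalent to
\begin{equation}\label{eq:third}
z+\delta\sum_{l'<l}\iota_{l'}\beta_{l'}+\Phi_i'',\qquad i\text{ in slot }l.
\end{equation}
Let $R=\lceil m^{1/12}\rceil$. There are at most $N$ slots, so the probability
that some $R$ consecutive slots are all inactive is at most
\[
Ne^{-qR}\le\exp\big(n^{1/15}-m^{1/12-1/100}\big)=o(1).
\]
Fix a value of $\cal C$ outside this event, and cut the record after each
active slot. This gives $M\le N$ stretches, each with at most $R\tau$ trials.
In stretch $t$, the variables \eqref{eq:third} are $\delta\xi_t$ plus
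independent standard normal noise. Here $\xi_1=z/\delta$, and the increments
$\xi_{t+1}-\xi_t$ are independent fair bits.

Supply further observations, so that each stretch has exactly $R\tau$ of them.
Their mean is $\delta y_t$, where $y_t$ is $\xi_t$ plus centered normal noise
with standard deviation
\[
\Lambda=\frac1{\delta\sqrt{R\tau}}=m^{1/8+o(1)}.
\]
The deviations from the means are independent of all the $\xi_t$ and $y_t$.
Thus the readings can be generated from $\cal C$, $y_1,\dots,y_M$ and
independent randomness.

\emph{Fair slips erase the phase.} The following lemma is proved in
Appendix~\ref{app:forget}.

\begin{lemma}\label{lem:forget}
Let $\Lambda\ge1$ and $M\ge1$. Let $\xi_1,W_1,\dots,W_M$ be centered normal
variables with variance $\Lambda^2$, and let the increments $\xi_{t+1}-\xi_t$
be uniform on $\{0,1\}$, all of these being independent. Put $y_t=\xi_t+W_t$.
The law of $(\xi_1\bmod1,y_1,\dots,y_M)$ is within total variation distance
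$CM\exp(-c\Lambda^{2/3})$ of the product of the uniform law on $\rR/\zZ$ and
the law of $(y_1,\dots,y_M)$. The constants are absolute.
\end{lemma}

Give $z$ the centered normal prior with standard deviation $\delta\Lambda$.
Since $\Lambda^{2/3}=m^{1/12+o(1)}$ and $M\le\exp(n^{1/15})$, the bound in
Lemma~\ref{lem:forget} is $o(1)$. Hence, up to $o(1)$ in total variation,
$z\bmod\delta$ is uniform and independent of the readings.

By \eqref{eq:sep} and the triangle inequality, the set of $z$ with
$d(\hat F,F^z)<c_0\delta/10$ is contained, modulo $\delta$, in an arc of
length $2\delta/5$ determined by $\hat F$. The true $z$ lies in this set with
probability at most $2/5+o(1)\le1/2$. The average risk under the prior is thus
at least $c_0\delta/20\ge c\varepsilon$, and so is the maximum risk.
\end{proof}

Theorems~\ref{thm:upper} and \ref{thm:lower} determine the minimax error up to
constants for $N\le\exp(n^{1/15})$. They also show that a fix at the start of
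the record does not reduce its order. Such a fix does make it meaningful to
ask for $F$ in absolute coordinates. For that task, tracking gives no
worst-case advantage over dead reckoning.

\begin{theorem}\label{thm:absolute}
Suppose that $S_0=0$ is known. For $n\ge n_0$ and every $N\ge1$,
\[
c\big(N^{-1/2}+n^{-1/4}\big)\le
\inf_{\hat F}\sup\eE\sup_{s,x}|\hat F(s,x)-F(s,x)|
\le C\big(N^{-1/2}+n^{-1/4}\big),
\]
where the outer supremum is over $\cal X$ and all admissible step laws.
\end{theorem}

\begin{proof}
The upper bound follows from \eqref{eq:dead} and \eqref{eq:doob} with
$K=\min(N,\lceil\sqrt m\rceil)$. The lower bound $cN^{-1/2}$ was proved above
for every $N$.

For the remaining term, let $\eta\in(0,1)$ be a small constant. Take
$\delta=0$ and $\tau=\lceil\eta\sqrt m\rceil$, and compare $z=0$ with
$z=y:=\eta m^{-1/4}$. By \eqref{eq:reduce}, the readings are a function of
$(O_1,\Sigma_1+z)$, of $(z+\Phi_i'')_{i\le\tau}$, and of independent variables
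whose law does not involve $z$. The total variation distance between their two
laws is therefore at most $\TV(\Pi_0,\Pi_y)+y\sqrt\tau$.

For $k\ge m\tau/4$, the standard deviation of $D_k$ is at least
$c\sqrt\eta\,m^{-1/4}$. The central limit theorem gives
$\pP(|D_k|<y/2)\le C\sqrt\eta+o(1)$, uniformly in such $k$. By
Lemma~\ref{lem:overlap}, the total variation distance is at most
$C\sqrt\eta+o(1)$, which is below $1/2$ for small $\eta$ and large $m$. By
\eqref{eq:Fz}, $\sup|F^0-F^y|\ge cy$. Under one of the two laws, the error is
thus at least $cy/2$ with probability at least $1/4$.
\end{proof}

\section{Distribution Learning with an Unknown Sampling Rate}\label{sec:blind}
In \cite{Pai}, the number of samples between the two fixes also reveals the
mean speed of the sensor. Without fixes, the rate $n$ cannot always be
recovered. Indeed, from $S_0=0$, the field $Z+a\cos6\pi s$ with steps
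$\theta_k$ gives the same readings as the field $Z+a\cos4\pi s$ with steps
$3\theta_k/2$. Some feature of the field must occur once per lap. Let
\[
\mu(s)=\eE[X(s)],\qquad \mu_l=\int_0^1\mu(s)e^{-2\pi\im ls}\,ds.
\]
A lower bound on $|\mu_1|$ is enough.

\begin{theorem}\label{thm:blind}
Let $\gamma>0$. There is an estimator that depends on
$m,N,b,\alpha,B,\lambda,\gamma$, but not on $n\in[2m/3,m]$, and that satisfies
the bound of Theorem~\ref{thm:upper} whenever $|\mu_1|\ge\gamma$. The
constants $C$ and $n_0$ now also depend on $\gamma$.
\end{theorem}

\begin{proof}
We may assume that $N\le\varepsilon^{-2}$ and that $N$ exceeds a large
constant. Form four consecutive groups of $H=\lfloor N/4\rfloor$ trials. The
first three are used to estimate $\nu$, starting from the classical
periodogram (see \cite{Hannan}). For $g=1,2,3$ and $\omega\in[1,3/2]$, put
\[
P_g(\omega)=\frac1{mH}\sum_{k=(g-1)mH+1}^{gmH}Y_k\,e^{-2\pi\im\omega k/m}.
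\]
Let $D^*=\max_{k\le Nm}|D_k|$. Since $\mu$ is bounded and Lipschitz, the mean
of $P_g(\omega)$ given the sampling locations is
\[
\frac1H\int_{(g-1)H}^{gH}\mu(S_0+\nu t)e^{-2\pi\im\omega t}\,dt
+\mathcal O(D^*+1/m).
\]
For $l\ne1$ we have $|l\nu-\omega|\ge(|l|+1)/6$. By the Cauchy--Schwarz
inequality and Parseval's identity, these harmonics of $\mu$ contribute at
most $CH^{-1}\sum_l|\mu_l|/(|l|+1)\le C/H$. With $y=H(\nu-\omega)$, we obtain
\begin{equation}\label{eq:per}
P_g(\omega)=\mu_1e^{2\pi\im S_0}e^{\pi\im(2g-1)y}\,\frac{\sin\pi y}{\pi y}
+\mathcal O(D^*+1/H)+\zeta_g(\omega).
\end{equation}
Given the locations, $\zeta_g(\omega)$ is an average of $H$ independent
centered variables bounded by $2b$. It is also $CH$-Lipschitz in $\omega$.
Hoeffding's inequality on a grid of mesh $H^{-2}$ gives
$\eE\sup_\omega|\zeta_1(\omega)|^2\le C(\log H)/H$.

Let $\omega_1$ maximize $|P_1|$, and let $\cal E$ be the event
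$H|\nu-\omega_1|\le1/4$. For $|y|\ge1/4$ we have
$|\sin\pi y|/|\pi y|\le0.91$. So $\cal E$ holds whenever the error terms in
\eqref{eq:per} for $g=1$ total at most $\gamma/25$ for all $\omega$. By
Markov's inequality and \eqref{eq:doob},
\[
\pP({\cal E}^c)\le C\big(N/m+(\log H)/H\big)\le C(\varepsilon+N^{-1/2}).
\]
It thus suffices to bound the loss on $\cal E$.

Let $\hat\nu$ be the point of $[1,3/2]$ nearest to
\[
\omega_1+\frac1{2\pi H}
\arg\big(P_3(\omega_1)\overline{P_2(\omega_1)}\big),
\]
where the argument is taken in $(-\pi,\pi]$ and $\arg0=0$. On $\cal E$, the
main terms of $P_2(\omega_1)$ and $P_3(\omega_1)$ have modulus at least
$0.9\gamma$. Their phases differ by $2\pi H(\nu-\omega_1)\in[-\pi/2,\pi/2]$.
Hence, on $\cal E$,
\begin{equation}\label{eq:nu}
H|\hat\nu-\nu|\le
C\big(D^*+1/H+|\zeta_2(\omega_1)|+|\zeta_3(\omega_1)|\big).
\end{equation}
If the right side is not small, this holds because the left side is at most
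$3/4$. Given the locations and $\omega_1$, the last two terms are sub-Gaussian
at scale $CH^{-1/2}$.

Now use only the fourth group, with working value $\omega=\hat\nu$. Its fields
are independent of the locations, $\omega_1$ and $\hat\nu$, and
\[
L_k=S_0+D_k+(\nu-\hat\nu)k/m.
\]
If $H\le\sqrt m$, use dead reckoning. Then
$\eE D^*\le C\sqrt{H/m}\le CH^{-1/2}$. By \eqref{eq:dead} and \eqref{eq:nu},
the expected loss on $\cal E$ is at most $CH^{-1/2}$.

If $H>\sqrt m$, use \eqref{eq:est}. By \eqref{eq:modulus} and \eqref{eq:nu},
on $\cal E$ and outside an event of probability $C/m$,
\[
H|\hat\nu-\nu|\le C\big(\sqrt{H\ell/m}+\sqrt{\ell/H}\big)\le C\sqrt{H\ell/m}.
\]
Over $t\le H$ trials, the error in $\hat\nu$ therefore changes $L_k$ by at most
$t|\hat\nu-\nu|\le C\sqrt{t\ell/m}$. So \eqref{eq:H} holds with a larger
constant $C_0$, and Proposition~\ref{prop:track} completes the proof.
\end{proof}

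All the fields used in the proof of Theorem~\ref{thm:lower} have
$|\mu_1|\ge ae^{-4\pi^2}/8$ in the normalization $b=1$. For sufficiently small
fixed $\gamma$ and $N\le\exp(n^{1/15})$, Theorem~\ref{thm:blind} is therefore
also optimal in order.

\section{Conclusion}
On a closed path, the distribution of a bounded Lipschitz field with bounded
marginal densities can be learned up to rotation without any location fix.
(i) For known large $n$ and $N\le\exp(n^{1/15})$, the minimax error has order
$N^{-1/2}+(\log^2n/n)^{1/3}$.
(ii) The rate $n$ need only be known within a factor $3/2$ if the first
harmonic of the mean field is bounded away from zero.
(iii) With one initial fix and no rotation allowed, the order is
$N^{-1/2}+n^{-1/4}$.

These results assume that the field is fixed within a trial, independent
across trials, and independent of the motion. We have not determined the
minimax error up to rotation for $N>\exp(n^{1/15})$. Neither the exponent
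$1/15$ nor the constants have been optimized, and the estimator has not been
tested on simulated or measured data.

\begin{thebibliography}{99}
\bibitem{UV} J. Unnikrishnan and M. Vetterli. Sampling and reconstruction of
spatial fields using mobile sensors. \emph{IEEE Trans. Signal Process.}, 61,
2013.
\bibitem{PK} M. Pai and A. Kumar. Distribution learning of a random spatial
field with a location-unaware mobile sensor. In \emph{Advances in Neural
Information Processing Systems 32}, 2019.
\bibitem{Pai} M. Pai. On learning the distribution of a random spatial field
in a location-unaware mobile sensing setup. arXiv:2311.02464, 2023.
\bibitem{Kumar} A. Kumar. Bandlimited spatial field sampling with mobile
sensors in the absence of location information. arXiv:1509.03966, 2015.
\bibitem{SK1} S. Salgia and A. Kumar. Spatial field estimation from samples
taken at unknown locations generated by an unknown autoregressive process.
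arXiv:1710.09451, 2017.
\bibitem{SK2} S. Salgia and A. Kumar. On bandlimited spatiotemporal field
sampling with location and time unaware mobile sensors. arXiv:1710.09454,
2017.
\bibitem{ML} H. Matzinger and J. Lember. Reconstruction of periodic sceneries
seen along a random walk. \emph{Stochastic Process. Appl.}, 116, 2006.
\bibitem{FTY} H. Finucane, O. Tamuz, and Y. Yaari. Scenery reconstruction on
finite abelian groups. arXiv:1105.5569, 2011.
\bibitem{Gross} R. Gross. Brownian motion can feel the shape of a drum.
arXiv:2011.14153, 2020.
\bibitem{LP} D. A. Levin and Y. Peres. Identifying several biased coins
encountered by a hidden random walk. arXiv:math/0304311, 2003.
\bibitem{BNR} A. S. Bandeira, J. Niles-Weed, and P. Rigollet. Optimal rates of
estimation for multi-reference alignment. \emph{Math. Stat. Learn.}, 2, 2019.
\bibitem{DFZ} Z. Dou, Z. Fan, and H. Zhou. Rates of estimation for
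high-dimensional multi-reference alignment. arXiv:2205.01847, 2022.
\bibitem{Hartmann} A. Hartmann, S. Huckemann, J. Dannemann, O. Laitenberger,
C. Geisler, A. Egner, and A. Munk. Drift estimation in sparse sequential
dynamic imaging: with application to nanoscale fluorescence microscopy.
arXiv:1403.1389, 2014.
\bibitem{SM} J. J. Spilker and D. T. Magill. The delay-lock discriminator: an
optimum tracking device. \emph{Proc. IRE}, 49, 1961.
\bibitem{Lepski} O. V. Lepski. On a problem of adaptive estimation in Gaussian
white noise. \emph{Theory Probab. Appl.}, 35, 1990.
\bibitem{Viterbi} A. J. Viterbi. Phase-locked loop dynamics in the presence of
noise by Fokker--Planck techniques. \emph{Proc. IEEE}, 51, 1963.
\bibitem{McDonald} D. R. McDonald. On local limit theorem for integer-valued
random variables. \emph{Theory Probab. Appl.}, 24, 1979.
\bibitem{MR} D. Micciancio and O. Regev. Worst-case to average-case reductions
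based on Gaussian measures. \emph{SIAM J. Comput.}, 37, 2007.
\bibitem{Hannan} E. J. Hannan. The estimation of frequency. \emph{J. Appl.
Probab.}, 10, 1973.
\bibitem{BLM} S. Boucheron, G. Lugosi, and P. Massart. \emph{Concentration
Inequalities}. Oxford University Press, 2013.
\bibitem{DJ} S. Dharmadhikari and K. Joag-Dev. \emph{Unimodality, Convexity,
and Applications}. Academic Press, 1988.
\bibitem{Boas} R. P. Boas. \emph{Entire Functions}. Academic Press, 1954.
\end{thebibliography}

\appendix
\section{Proof of Lemma \ref{lem:avg}}\label{app:avg}
We use Bernstein's inequality in two standard forms \cite[Chapter 2]{BLM}.
Consider an average of $K$ independent centered variables, each bounded by $2$
and of variance at most $\sigma^2$. Its absolute value exceeds
$C(\sigma\sqrt{t/K}+t/K)$ with probability at most $2e^{-t}$. The expected
maximum absolute value of $P$ such averages is at most
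$C(\sigma\sqrt{\log(2P)/K}+\log(2P)/K)$.

The proof is by chaining. Let
\[
\Delta(u,x)=\frac1K\sum_{i=1}^K\big[\iI(X_i(u+w_i)\le x)-F(u+w_i,x)\big],
\]
which vanishes for $|x|>b$. Let $\Gamma_q$ be the set of points of
${\cal P}\times\rR$ with coordinates in $2^{-q}\zZ$. Only boundedly many values
of $\Delta$ on $\Gamma_0$ can be nonzero, so
$\eE\max_{\Gamma_0}|\Delta|\le CK^{-1/2}$.

For $q\ge1$, link each point of $\Gamma_q$ to the point of $\Gamma_{q-1}$
obtained by rounding down. At most $C4^q$ links can carry a nonzero increment
of $\Delta$. By \eqref{eq:lip}, the summands of each increment have variance
at most $C2^{-q}$. Let $p\ge0$ be the least integer with
$2^{-p}\le K^{-1/2}$. Then
\[
\eE\max_{\Gamma_p}|\Delta|\le CK^{-1/2}
+C\sum_{q=1}^p\Big(\sqrt{\frac{q2^{-q}}K}+\frac qK\Big)\le CK^{-1/2}.
\]

Given $(u,x)$, put $t=\eta+2^{-p}$. Choose $(u',x_\pm)\in\Gamma_p$ with
$|u-u'|\le2^{-p}$, $x_-\le x-\alpha t$, $x_+\ge x+\alpha t$ and
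$x_+-x_-\le Ct$. The Lipschitz property of the field gives
\[
\iI(X_i(u'+w_i)\le x_-)\le\iI(X_i(u+w_i+e_i(u))\le x)
\le\iI(X_i(u'+w_i)\le x_+).
\]
Also $|F(u'+w_i,x_\pm)-F(u+w_i,x)|\le Ct$. The supremum in the lemma is
therefore at most $\max_{\Gamma_p}|\Delta|+Ct$. \qed

\section{Proof of Lemma \ref{lem:lock}}\label{app:lock}
Take $\kappa=10^{-5}/C_0$. For large $m$ and $h\ge\varepsilon$, we have
$K_h\le2\kappa^2h^2m/\ell$. So \eqref{eq:H} gives
\begin{equation}\label{eq:blockdrift}
|U_i-U_{i'}|\le3\cdot10^{-5}h\qquad\text{whenever }|i-i'|\le4K_h.
\end{equation}
Call $h\in\{\varepsilon,2\varepsilon,4\varepsilon,\dots\}$ \emph{usable} if
$2K_h\le N$. Since $N\le\varepsilon^{-2}$, a usable scale satisfies
$h^2\le\varepsilon/(\kappa^2\ell)\le1$ for large $m$. Put
\[
t_h=\varepsilon^{3/2}h^{-1/2}=\frac{\ell}{\sqrt{mh}},
\qquad\text{so that }T_h=At_h.
\]

\emph{Step 1: the noise.} We claim that, with probability at least $1-1/m$,
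\begin{equation}\label{eq:noise}
\bigg|G^{(p)}_{h,r}(u,x)-\frac1{K_h}\sum_{i\text{ odd, in block }r}
h^p\partial_s^pF_h(u+U_i,x)\bigg|\le C_1t_h
\end{equation}
for all usable $h$, all blocks $r$, $p=1,2$, $u\in\cal P$ and $x\in\cal G$.
Here $C_1$ does not depend on $A$.

Since $\int\phi^{(p)}=0$, the $i$th summand of $G^{(p)}_{h,r}(u,x)$ equals
\[
\int\big[J_i(u-hy,x)-J_i(u,x)\big]\phi^{(p)}(y)\,dy.
\]
Its absolute value is at most $\|\phi^{(p)}\|_1\le1$. By \eqref{eq:lip},
\eqref{eq:J} and \eqref{eq:H}, its expected absolute value is at most
$C(h+\sqrt{\ell/m})\le Ch$. Its variance is therefore at most $Ch$. By
Bernstein's inequality, with probability at least $1-m^{-6}$,
\[
|G^{(p)}_{h,r}(u,x)-\eE G^{(p)}_{h,r}(u,x)|
\le C\Big(\sqrt{\frac{h\ell}{K_h}}+\frac\ell{K_h}\Big)
\le C\Big(\frac{t_h}\kappa+\frac{\varepsilon^3}{\kappa^2h^2}\Big)\le Ct_h.
\]
The last step uses $h\ge\varepsilon$.

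Next, $h^p\partial_s^pF_h(s,x)=\int F(s-hy,x)\phi^{(p)}(y)\,dy$. Hence
$\eE G^{(p)}_{h,r}(u,x)$ differs from the average in \eqref{eq:noise} by at
most $C\sqrt{\ell/m}\le Ct_h$, because $h\le1$. Take a union bound over the at
most $2m^4$ choices of $(h,r,p,x,u)$ with $u\in m^{-1}\zZ/\zZ$. Both terms in
\eqref{eq:noise} are $(C/h)$-Lipschitz in $u$, and $1/(mh)\le t_h$. So the
bound extends to all $u$, which proves the claim. From now on we work on this
event. It depends only on the odd trials.

\emph{Step 2: the search.} By \eqref{eq:lip},
$Q(\varepsilon/2)\le C\varepsilon$. Choose $A\ge2000C_1$ so large that
$Q(\varepsilon/2)\le2T_{\varepsilon/2}$.

Suppose that $h$ is usable and $Q(h/2)\le2T_{h/2}$. We have
$F_h=F_{h/2}*\phi_{\sqrt3h/2}$ and $\|\phi'_{\sqrt3h/2}\|_1\le1/h$. Therefore,
for all $s$ and all $x\in\cal G$,
\begin{equation}\label{eq:der}
\max\big(h^2|\partial_s^2F_h(s,x)|,\ h^3|\partial_s^3F_h(s,x)|\big)
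\le4Q(h/2)\le12T_h.
\end{equation}
Let $\bar U_r$ be the offset $U_i$ of the first trial of block $r$. Combining
\eqref{eq:blockdrift}, \eqref{eq:noise} and \eqref{eq:der}, we get
\begin{equation}\label{eq:acc}
\big|G^{(p)}_{h,r}(u,x)-h^p\partial_s^pF_h(u+\bar U_r,x)\big|
\le\Big(\frac1{2000}+36\cdot10^{-5}\Big)T_h\le\frac{T_h}{1000}.
\end{equation}
If the search does not stop at $h$, then \eqref{eq:acc} with $p=2$ and $r=1$
gives $Q(h)\le2T_h$. Induction on $h$ proves (a). It also shows that
\eqref{eq:der} and \eqref{eq:acc} hold at $h_*$ whenever $h_*$ is usable.

\emph{Step 3: the tracker.} Write $h=h_*$. If there is no landmark, then
$N<2K_h$ and $w_i=U_i$, so (b) follows from \eqref{eq:blockdrift}.

Otherwise put $s_0=u_0+\bar U_1$ and $g(s)=h\,\partial_sF_h(s,x_0)$. By
\eqref{eq:acc}, $h|g'(s_0)|\ge0.999\,T_h$. By \eqref{eq:der},
$h^2|g''|\le12T_h$. So for $|s-s_0|\le h/30$, the derivative $g'(s)$ has
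constant sign and $h|g'(s)|\ge T_h/2$. Hence
\begin{equation}\label{eq:slope}
|g(s)-g(s_0)|\ge\frac{T_h}{2h}|s-s_0|\qquad\text{for }|s-s_0|\le h/30.
\end{equation}

We show by induction that $|v_r+\bar U_r-s_0|\le h/125$. For $r=1$ the left
side is zero. If the bound holds for $r-1$, then \eqref{eq:blockdrift} gives
$|v_{r-1}+\bar U_r-s_0|\le h/60$. The search window for $v_r$ thus contains
$s_0-\bar U_r$, and every $v$ in it satisfies $|v+\bar U_r-s_0|\le h/30$.

At $v=s_0-\bar U_r$, the objective is at most $2T_h/1000$ by \eqref{eq:acc}.
The same is then true at the minimizer $v_r$. A second use of \eqref{eq:acc}
gives $|g(v_r+\bar U_r)-g(s_0)|\le4T_h/1000$. By \eqref{eq:slope},
$|v_r+\bar U_r-s_0|\le h/125$, which completes the induction. Finally,
\eqref{eq:blockdrift} gives $|w_i-s_0|\le h/60$ for all $i\in I$. This proves
(b). \qed

\section{Proof of Lemma \ref{lem:overlap}}\label{app:overlap}
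Let $O^\circ$ be $O_1$ with each $\rho_i+\Phi_i'$ replaced by $\Phi_i'$, and
let $\Pi_y^\circ$ be the law of $(O^\circ,\Sigma_1+y)$. Given all variables
other than the $\Phi_i'$, the replacement translates a standard normal vector
by $-(\rho_i)_{i\le\tau}$. Therefore, by \eqref{eq:doob}, for every real $y$,
\begin{equation}\label{eq:circ}
\TV(\Pi_y,\Pi_y^\circ)\le\eE\Big(\sum_{i\le\tau}\rho_i^2\Big)^{1/2}
\le\frac{C\tau}{\sqrt m}.
\end{equation}

Consider the event that the slot has no fast trial and at least $\tau/4$ blank
trials. It is determined by $O^\circ$. Given that there is no fast trial, the
trials are independently blank with probability at least $1/2$. By Hoeffding's
inequality, the event has probability at least
$(1-\delta)^\tau(1-e^{-\tau/8})$.

On this event, $O^\circ$ carries no information about the steps in blank
trials. Given $O^\circ$, the variable $\Sigma_1$ is then a constant plus a
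copy of $D_k$, for some $k\ge m\tau/4$. By Wintner's theorem, a convolution of
symmetric unimodal laws on $\rR$ is symmetric and unimodal
\cite[Chapter 1]{DJ}. So the density $f_k$ of $D_k$ satisfies
\[
\int\min\big(f_k(t),f_k(t-y)\big)\,dt=\pP(|D_k|\ge y/2).
\]
Averaging over $O^\circ$ gives
\[
1-\TV(\Pi_0^\circ,\Pi_y^\circ)\ge(1-\delta)^\tau(1-e^{-\tau/8})
\inf_{k\ge m\tau/4}\pP(|D_k|\ge y/2).
\]
The lemma follows from \eqref{eq:circ} and the triangle inequality. \qed

\section{Proof of Lemma \ref{lem:forget}}\label{app:forget}
Information about $\xi_1\bmod1$ is carried by the nonzero multiples of the
frequency $2\pi$ in the conditional density of $\xi_t$. Each observation
widens the spectrum of this density only slightly. Each fair bit damps the
frequencies near $\pm\pi$. We show that almost nothing passes this barrier.

Put $K=\lceil\Lambda^{2/3}\rceil$ and $\sigma=1/(4K)$. By adding fewer than
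$K$ observations, we may assume that $K$ divides $M$. This multiplies $M$ by
at most $K$, a factor that is absorbed by changing $c$ and $C$.

\emph{Step 1: bandlimited noise.} The squared Fourier transform of
$\sqrt{\phi_\Lambda}$ at frequency $\omega$ is proportional to
$e^{-2\Lambda^2\omega^2}$. So a fraction at most $2e^{-\Lambda^2\sigma^2/2}$
of its integral lies outside $[-\sigma/2,\sigma/2]$. Restrict the transform to
this interval, invert it, and normalize in $L^2$. The result is a real
function $g$. Then $\psi=g^2$ is a bounded probability density whose Fourier
transform vanishes outside $[-\sigma,\sigma]$. By Plancherel's theorem,
\[
\|\psi-\phi_\Lambda\|_1\le2\big\|g-\sqrt{\phi_\Lambda}\big\|_2
\le Ce^{-\Lambda^2\sigma^2/4}\le Ce^{-c\Lambda^{2/3}}.
\]
At a total variation cost of $CMe^{-c\Lambda^{2/3}}$, we may therefore assume
that $\xi_1,W_1,\dots,W_M$ have density $\psi$.

\emph{Step 2: the barrier.} For an integrable complex function $f(y,\xi)$,
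with $y\in\rR^t$ and $\xi\in\rR$, define
\[
({\cal T}f)(y,y',\xi)=\tfrac12\psi(y'-\xi)f(y,\xi)
+\tfrac12\psi(y'-\xi+1)f(y,\xi-1).
\]
Then ${\cal T}^t\psi$ is the density of $(y_1,\dots,y_t,\xi_{t+1})$. The
operator $\cal T$ first multiplies by $\psi(y'-\xi)$, which preserves the
$L^1$ norm taken over all variables. It then averages two translates in $\xi$.
So it is a contraction in $L^1$.

Say that $f$ has \emph{spectrum in} an interval if, for almost every $y$, the
transform $\int f(y,\xi)e^{-\im\omega\xi}\,d\xi$ vanishes for $\omega$ outside
it. The multiplication widens such an interval by at most $\sigma$ on each
side, and the averaging does not widen it. Thus $K$ steps widen it by at most
$1/4$ on each side.

Bernstein's inequality for bandlimited functions states that
$\|k'\|_1\le r\|k\|_1$ if $k\in L^1(\rR)$ has spectrum in $[-r,r]$
\cite[Chapter 11]{Boas}. Suppose that $f\in L^1(\rR)$ has spectrum in
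$[\pi-3/4,\pi+3/4]$, and write $f(\xi)=e^{\im\pi\xi}k(\xi)$. Then
\[
\tfrac12\|f+f(\cdot-1)\|_1=\tfrac12\|k-k(\cdot-1)\|_1
\le\tfrac12\|k'\|_1\le\tfrac38\|f\|_1.
\]
The same holds near $-\pi$. Apply this in each of $K$ steps, for fixed values
of the other variables, and integrate over them. We obtain
\begin{equation}\label{eq:barrier}
\|{\cal T}^Kf\|_1\le2^{-K}\|f\|_1
\quad\text{if $f$ has spectrum in $\pm\pi+[-1/2,1/2]$, for either sign.}
\end{equation}

\emph{Step 3: induction.} Fix smooth functions $\chi_0,\chi_+,\chi_-$ whose
sum is $1$ on $[-\pi,\pi]$. Choose $\chi_0$ supported in
$|\omega|\le\pi-1/4$ and $\chi_\pm$ supported in $|\omega\mp\pi|\le1/2$. Use
the same symbols for the corresponding Fourier multipliers in $\xi$. They are
convolutions with fixed integrable kernels, so their norms on $L^1$ are
bounded by an absolute constant. Define
\[
f_0=\psi,\qquad f_{r+1}={\cal T}^K\chi_0f_r.
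\]
By Step 2, every $f_r$ has spectrum in $[-\pi,\pi]$. Hence
$f_r=\chi_0f_r+\chi_+f_r+\chi_-f_r$, and \eqref{eq:barrier} gives
\[
\|{\cal T}^Kf_r-f_{r+1}\|_1\le C2^{-K}\|f_r\|_1.
\]
Put $E_r=\|{\cal T}^{rK}\psi-f_r\|_1$. Since ${\cal T}^{rK}\psi$ is a
probability density, $\|f_r\|_1\le1+E_r$. Since $\cal T$ is a contraction,
\[
E_{r+1}\le E_r+C2^{-K}(1+E_r),\qquad E_0=0.
\]
It follows that $E_{M/K}\le(1+C2^{-K})^M-1\le2CM2^{-K}$ if $CM2^{-K}\le1$. In
the opposite case the lemma is trivial.

\emph{Step 4: periodization.} We have $\xi_{M+1}=\xi_1$ modulo $1$. So the
joint density of $y=(y_1,\dots,y_M)$ and $u=\xi_1\bmod1$ is
\[
p(y,u)=\sum_{k\in\zZ}({\cal T}^M\psi)(y,u+k),\qquad u\in[0,1).
\]
It is within $E_{M/K}$ in $L^1$ of $\tilde p(y,u)=\sum_kf_{M/K}(y,u+k)$. The
Fourier coefficients of $\tilde p(y,\cdot)$ are the values of the transform of
$f_{M/K}(y,\cdot)$ on $2\pi\zZ$. All of them vanish except the one at $0$.
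Hence $\tilde p$ is almost everywhere a function of $y$ alone. Integrating
over $u$ shows that $\tilde p$ is also within $E_{M/K}$ of the density of $y$.
So $p$ is within $2E_{M/K}$ in $L^1$ of the product of the density of $y$ and
the uniform density. Together with Step 1, this proves the lemma. \qed

\end{document}
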